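# A Factor-Two Threshold for the Inversion Delay of Linear Systems with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poe, Mallada and Vidal showed that a discrete-time linear system which is left invertible for $s$-sparse inputs can be inverted with finite delay, and left open how large that delay can be. In sparse recovery, quantitative guarantees are usually obtained by assuming well-posedness at a sparsity level $\bar s$ above that of the signals. We show that such a margin has a sharp threshold at $\bar s=2s$. Fix $1\le s\le\bar s$, and consider exact recovery of $s$-sparse inputs to left $\bar s$-sparse invertible systems with at most $N$ states, inputs and outputs. If $\bar s\ge 2s$, the worst-case delay is doubly exponential: it lies between $2^{2^{N^{\varepsilon}}}$ and $2^{2^{O(N\log N)}}$ for large $N$, where $\varepsilon>0$ depends on $s$ and $\bar s$. If $\bar s<2s$, it is at least a tower of exponentials of height $\lfloor N^\varepsilon\rfloor$. Thus doubling the sparsity level makes the delay elementary, no smaller margin does, and no constant margin makes it singly exponential.

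## I. Introduction

When a signal is observed through a dynamical system, the information needed to reconstruct its present value may arrive only in later measurements. An inverse system must wait for those measurements, and the length of the wait determines whether inversion is useful. For unconstrained inputs, a left invertible linear system with $n$ states has an inverse with delay at most $n$ [1].

Sparsity makes input recovery possible for systems that are not classically invertible, and finite-horizon conditions were developed in [2], [3]. Poe, Mallada and Vidal [4] characterized left invertibility over an infinite horizon, with supports allowed to change at every step. They introduced the weakly unobservable subspace arrangement, proved that the iteration computing it terminates, and deduced that the inherent delay is finite. Their argument gives no explicit bound, and they ask for general bounds on the size and index of the arrangement. A recent survey lists a tractable bound on the delay as open [5, Sec. 5.4.2]. For the related problem of pathwise observability of switched systems, a recursively defined bound appears in [6].

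Recovery guarantees for $s$-sparse signals routinely assume a property of the measurements at a constant multiple of $s$. It is therefore natural to ask how far the finite-delay theorem of [4] can be improved for a system that is invertible at a level $\bar s\ge s$. We answer this for every fixed pair $(s,\bar s)$:

1. For a left $k$-sparse invertible system, we bound the index and size of the weakly $k$-sparse unobservable arrangement by $(m+1)^{k\,2^{O(n\log n)}}$, where $m$ is the number of inputs. This gives a doubly exponential delay bound whenever $\bar s\ge2s$.
2. For every fixed $\bar s$, we construct left $\bar s$-sparse invertible systems in which even 1-sparse inputs require a delay doubly exponential in a positive power of the system size.
3. For every fixed $s$, we construct left $(2s-1)$-sparse invertible systems whose $s$-sparse delay has no elementary bound.

Several techniques have precedents. The upper bound is inspired by the use of distinct paths with common endpoints in automata theory and symbolic dynamics [7], [8]. The doubly exponential construction combines Prony's moment encoding, the separation of point masses by projections [9], and repeated squaring of a counter range in the manner of Lipton [10]. The nonelementary example adapts the nested counters of Stockmeyer [11]. The difficulty specific to our setting is that a linear system admits superpositions of computations, and the second construction must remain sound under them. All proofs are self-contained.

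## II. Preliminaries

Section II-A fixes notation. Section II-B restates the quantities of [4] in terms of trajectories, and Section II-C collects the linear algebra used in the constructions.

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$ and $[\![L]\!]=\{0,\dots,L-1\}$, and take $0^0=1$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries, and $\Delta_k=\{S\subseteq[\![m]\!]:|S|\le k\}$. A *word* is a finite sequence, and a *factor* is a contiguous subword, possibly empty.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. A bound is *elementary* if it is at most a fixed number of iterated exponentials of its argument.

### B. Linear Systems with Sparse Inputs

Let $\Sigma=(A,B,C,D)$ be a real system with $n$ states, $m$ inputs and $p$ outputs. Its *size* is $\max(n,m,p)$.

**Definition 1 (Silent and Hidden Trajectories).** A *silent trajectory* of length $\ell\le\infty$ is a sequence $x_0,u_0,x_1,u_1,\dots$ satisfying
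$$x_{t+1}=Ax_t+Bu_t,\qquad Cx_t+Du_t=0\qquad(0\le t<\ell).$$
It is *$k$-sparse* if every $u_t$ is, and *hidden* if $x_0=0$ and $u_0\neq0$. Let $\lambda_k$ be the supremum of the lengths of $k$-sparse hidden trajectories, or $0$ if there are none.

**Definition 2 (Invertibility, Delay and Index [4]).**

- $\Sigma$ is *left $s$-sparse invertible* if distinct infinite sequences of $s$-sparse inputs have distinct zero-state responses.
- The *inherent delay* $d_s$ is the least $d$ such that, for $s$-sparse inputs and $x_0=0$, the outputs at times $0,\dots,d$ determine $u_0$. Equivalently, it is the least delay at which the rank test of [4] succeeds.
- $\mathcal V_\ell(k)$ is the set of initial states of $k$-sparse silent trajectories of length $\ell$. The *weakly unobservable arrangement* is $\mathcal V(k)=\mathcal V_\infty(k)$. Its *index* $\nu_k$ is the least $\ell$ with $\mathcal V_\ell(k)=\mathcal V(k)$. Its *size* $c(\mathcal V(k))$ is the least number of subspaces whose union it is.

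**Lemma 1.** *$\Sigma$ is left $s$-sparse invertible if and only if it has no infinite $2s$-sparse hidden trajectory. Moreover, $d_s=\lambda_{2s}$. If there is no infinite $k$-sparse hidden trajectory, then $\lambda_k\le\nu_k$.*

*Proof.* The differences of two $s$-sparse vectors are exactly the $2s$-sparse vectors. The first two claims follow by linearity and time invariance. A $k$-sparse hidden trajectory of length $\nu_k+1$ has $x_1\in\mathcal V(k)$, so its first step extends to an infinite one. ∎

### C. Atomic Matrices

The constructions depend on a fixed integer $K\ge1$. Put
$$\delta=2K^2+1,\qquad \mu(z)=(1,z,\dots,z^{\delta-1})^\top .$$
Then $\delta\ge\max(3K,K^2+K)$. For each affine map $f:\mathbb R\to\mathbb R$, the binomial theorem gives a matrix $\Theta_f$ with $\Theta_f\mu(z)=\mu(f(z))$. It is invertible when $f$ is.

**Definition 3 (Atomic Matrix).** A matrix $Y\in\mathbb R^{\delta\times e}$ is *$\kappa$-atomic on $P\subseteq\mathbb R$* if
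$$Y=\sum_{z\in P}\mu(z)a_z^\top$$
with at most $\kappa$ nonzero *weights* $a_z\in\mathbb R^e$. The points with nonzero weight are the *atoms*. Vectors are the case $e=1$.

We use two standard facts.

**(U)** Two representations of the same matrix that together involve at most $\delta$ atoms have the same weights. Each weight is a linear combination of the rows of the matrix. Both statements follow from the independence of any $\delta$ distinct vectors $\mu(z)$.

**(N)** Given $K+1$ nonzero vectors in $\mathbb R^e$, there is $\theta\in[\![(K+1)e]\!]$ such that none is orthogonal to $(1,\theta,\dots,\theta^{e-1})$. Indeed, each vector excludes at most $e-1$ values of $\theta$.

## III. Inversion Delay under a Sparsity Margin

Let $\mathsf D_{s,\bar s}(N)$ be the supremum of $d_s$ over all left $\bar s$-sparse invertible systems of size at most $N$.

**Theorem 1.** *Fix integers $1\le s\le\bar s$. There is $\varepsilon>0$ such that the following hold for all sufficiently large $N$.*

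1. *If $\bar s\ge2s$, then*
$$2^{2^{N^\varepsilon}}\le \mathsf D_{s,\bar s}(N)\le 2^{(N+1)(2N+2)^N}.$$
2. *If $\bar s<2s$, then $\mathsf D_{s,\bar s}(N)\ge\mathrm{tow}(\lfloor N^\varepsilon\rfloor)$.*

This section proves the first part, and Section IV proves the second.

### A. Upper Bound

Throughout this subsection, $\Sigma$ is left $k$-sparse invertible, $r=|\Delta_k|$, and words have letters in $\Delta_k$. We first show that silent trajectories have few support patterns. A long trajectory must then repeat a subspace, which allows it to continue forever.

A word $w=w_0\cdots w_{\ell-1}$ *carries* a silent trajectory of length $\ell$ if $\operatorname{supp}u_t\subseteq w_t$ for all $t$. It is *tight* if it carries one with equality for all $t$. Factors of tight words are tight.

Let $V(w)$ be the subspace of initial states of trajectories carried by $w$. Let $Z(w)$ be the subspace of initial states of those that end at $0$. The *rank* of $w$ is
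$$\rho(w)=\dim V(w)-\dim Z(w)\in\{0,\dots,n\}.$$

**Lemma 2.** *We have $\rho(vw)\le\min(\rho(v),\rho(w))$. If $\rho(vw)=\rho(v)$, then $V(vw)=V(v)$.*

*Proof.* The inclusions $Z(v)\subseteq Z(vw)\subseteq V(vw)\subseteq V(v)$ give both claims about $v$.

Let $E$ and $E_0$ be the spaces of trajectories carried by $v$ that end in $V(w)$ and $Z(w)$, respectively. The final-state map embeds $E/E_0$ in $V(w)/Z(w)$. The initial-state map sends $E/E_0$ onto $V(vw)/Z(vw)$. Hence $\rho(vw)\le\rho(w)$. ∎

For a word $w$ of length $\ell$ and $0\le t\le\ell$, put $F_t=V(w_t\cdots w_{\ell-1})$. Call an interval $[a,b)$ *rigid* if every $k$-sparse silent trajectory of length $b-a$ that starts in $F_a$ and ends in $F_b$ is carried by $w_a\cdots w_{b-1}$. Empty intervals are rigid.

The next lemma is the only step that uses invertibility.

**Lemma 3.** *For every word $w$ of length $\ell$, deleting at most $n$ positions splits $[0,\ell)$ into rigid intervals.*

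*Proof.* Start at $a=0$. If some $[a,b)$ is not rigid, take the least such $b$, delete position $b-1$, and continue from $a=b$. The remaining intervals are rigid. It suffices to rule out $n+1$ disjoint nonrigid intervals.

For a nonrigid $[a,b)$, choose a trajectory from some $x\in F_a$ to $F_b$ that violates rigidity. Continue it along $w$ to time $\ell$. Subtract a trajectory from $x$ carried by $w_a\cdots w_{\ell-1}$, and prepend $a$ zero steps. The result is a silent trajectory of length $\ell$ from $0$ with the following properties:

- For $t\notin[a,b)$, its input is supported in $w_t$.
- For $t\in[a,b)$, its input has at most $k$ nonzero entries outside $w_t$, and it has at least one for some such $t$.

Suppose we have $n+1$ of these trajectories, from disjoint intervals. Every nontrivial linear combination has nonzero input and is $2k$-sparse. Some such combination ends at $0$, because the final states lie in $\mathbb R^n$. Extending it by zeros and removing its leading zero steps gives an infinite $2k$-sparse hidden trajectory. This contradicts Lemma 1. ∎

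**Lemma 4.** *Let $\mathcal W$ be a finite nonempty set of tight words, closed under taking factors. Put*
$$\mathcal W_j=\{w\in\mathcal W:\rho(w)\ge j\},\qquad \Phi_j=1+r|\mathcal W_{j+1}|,$$
*so that $\Phi_n=1$. For $0\le j\le n$:*

1. *There are at most $\Phi_j$ distinct subspaces $V(w)$ with $w\in\mathcal W_j$.*
2. *If every word in $\mathcal W_j$ is shorter than an integer $\Lambda$, then $\Phi_{j-1}\le(2r\Lambda\Phi_j)^{n+1}$.*

*Proof.* For $w\in\mathcal W_j$, let $v$ be its shortest prefix of the same rank. Lemma 2 gives $V(w)=V(v)$. Either $v$ is empty, or it is a word of $\mathcal W_{j+1}$ followed by one letter. This proves the first claim.

For the second, decompose $w$ by Lemma 3. Record the deleted letters and, for each rigid interval $[a,b)$, its length and the subspace $F_a$. Suffixes of $w$ lie in $\mathcal W_j$, so each $F_a$ has at most $\Phi_j$ possible values.

This record determines $w$ from right to left. Once the letters from position $b$ onward are known, so is $F_b$. At each time in $[a,b)$, take the union of the input supports of all $k$-sparse silent trajectories of length $b-a$ from $F_a$ to $F_b$. Rigidity shows that this union is contained in the corresponding letter of $w$. Tightness gives the reverse inclusion.

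Consequently $|\mathcal W_j|\le\sum_{i=0}^n r^i(\Lambda\Phi_j)^{i+1}$, and
$$\Phi_{j-1}\le\sum_{i=0}^{n+1}(r\Lambda\Phi_j)^i\le(2r\Lambda\Phi_j)^{n+1}.\qquad∎$$

**Proposition 1.** *Let $\Sigma$ be left $k$-sparse invertible, and put $r=|\Delta_k|$ and $\beta=(2r)^{(2n+2)^n}$. Then*
$$\nu_k<\beta,\qquad c(\mathcal V(k))\le(2r\beta)^{(n+2)^n}.$$

*Proof.* Take a $k$-sparse silent trajectory of length $\ell$ with $x_0\notin\mathcal V(k)$. None of its states lies in $\mathcal V(k)$. Let $\mathcal W$ be the set of factors of its sequence of supports.

We claim that different suffixes of a word in $\mathcal W$ have different subspaces $V$. Otherwise $V(vv')=V(v')$ for some factor $vv'$ with $v$ nonempty. Every state in this subspace can be steered silently back into it along $v$, so the subspace lies in $\mathcal V(k)$. But it contains a state of our trajectory, a contradiction.

By the first part of Lemma 4, words in $\mathcal W_j$ are therefore shorter than $\Phi_j$. The second part, with $\Lambda=\Phi_j$, yields
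$$2r\Phi_{j-1}\le(2r\Phi_j)^{2n+2}.$$
Iterating from $\Phi_n=1$ gives $\ell<\Phi_0\le\beta/(2r)$. Hence $\nu_k\le\beta/(2r)<\beta$.

Now let $\mathcal W$ consist of all tight words of length at most $\nu_k$. The arrangement $\mathcal V(k)$ is the union of the $V(w)$ over those of length $\nu_k$, so its size is at most $\Phi_0$. Lemma 4 with $\Lambda=\beta$ gives $2r\beta\Phi_{j-1}\le(2r\beta\Phi_j)^{n+2}$. Iterating proves the second bound. ∎

**Corollary 1.** *If $\Sigma$ is left $2s$-sparse invertible, then*
$$d_s\le\nu_{2s}<(2|\Delta_{2s}|)^{(2n+2)^n}.$$

This follows from Lemma 1 and Proposition 1. Since $|\Delta_{2s}|\le2^m$, it gives the upper bound in Theorem 1. Since also $|\Delta_{2s}|\le(m+1)^{2s}$, the bound is polynomial in $m$ for fixed $n$ and $s$.

### B. Sparse Recurrences

The lower bounds are easier to describe in a model with several separate sparsity constraints.

**Definition 4 (Sparse Recurrence).** A *recurrence* on $\mathbb R^M$ consists of a subspace $R\subseteq\mathbb R^M\times\mathbb R^M$ and finitely many *lists*. Each list is a family of disjoint nonempty sets of coordinates, called *blocks*. The *size* of the recurrence is $M$ plus the number of lists.

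A *run* is a sequence $v_0,v_1,\dots$ with $(v_{t-1},v_t)\in R$ for all $t$, where $v_{-1}=0$. A vector has *width at most $\kappa$* if it is nonzero on at most $\kappa$ blocks of each list. A run has width at most $\kappa$ if all its terms do.

The recurrence has *type $(K,\ell)$* if:

- every infinite run of width at most $K$ is zero;
- some run of width at most $1$ has length $\ell$ and $v_0\ne0$.

**Lemma 5.** *A recurrence of type $(K,\ell)$ yields a linear system with $\lambda_1\ge\ell$ and no infinite $K$-sparse hidden trajectory. The size of the system is polynomial in $K$ and the size of the recurrence.*

*Proof.* We first replace blocks by scalars. For each list and each $\theta\in[\![(K+1)M]\!]$, append to $v$ a *group* of new coordinates, consisting of $\sum_{i\in I}\theta^iv_i$ for each block $I$ of the list. Make each original coordinate a group by itself. Denote the enlarged vector by $Ev\in\mathbb R^m$.

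If $v$ has width at most $1$, every group of $Ev$ is 1-sparse. Conversely, if every group is $K$-sparse, then $v$ has width at most $K$ by (N).

Let $I_0,\dots,I_{J-1}$ be the groups. Choose $H',H$ with at most $2m$ rows such that
$$\ker[H'\ \ H]=\{(Ev,Ev'):(v,v')\in R\}.$$
With $u_t=0$ for $t<0$, define
$$(z_t)_{I_i}=(u_{t-J+1+i})_{I_i},\qquad y_t=H'z_{t-J}+Hz_t.$$
The map $u\mapsto y$ is the zero-state response of a time-invariant system that stores its last $2J-1$ inputs.

Suppose an infinite $K$-sparse input gives $y=0$. Every group of every $z_t$ is then $K$-sparse. For each $\phi\in[\![J]\!]$, the sequence $(z_{\phi+qJ})_{q\ge0}$ is therefore the image under $E$ of an infinite run of width at most $K$, and so is zero. Every entry of $u$ occurs in $z$, so $u=0$.

Finally, take a run of length $\ell$ and width at most $1$ with $v_0\ne0$. Let $u_{qJ+i}$ equal $Ev_q$ on $I_i$ and vanish elsewhere. This input is 1-sparse. It gives $z_{qJ+J-1}=Ev_q$ and all other $z_t=0$, so $y_t=0$ for $t<\ell J$. Its first nonzero term occurs before time $J$. Hence $\lambda_1\ge\ell J-J+1\ge\ell$. ∎

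### C. Range Certificates

Our recurrence will store a counter value $z$ as $\mu(z)$ and check after each decrement that $z$ remains in range. The check must accept every legitimate value at width $1$. At width $K$, it must accept only combinations of at most $K$ legitimate values. It must also have no nonzero solution for the zero vector, since such a solution would destroy invertibility.

In the next two lemmas, a *query* is a linear map into $\mathbb R^\delta$.

**Lemma 6.** *Let $P$ be an arithmetic progression with $L$ elements, and let $e\ge1$. There are $2e+(K+1)e^2$ queries on $\mathbb R^{\delta\times e}$ such that:*

1. *If $Y$ is 1-atomic on $P$, all its queries are 1-atomic on $[\![L]\!]$.*
2. *If all queries of $Y$ are $K$-atomic on $\mathbb N$, then $Y$ is $K$-atomic on $P$.*

*Proof.* After applying an invertible $\Theta_f$, we may assume $P=[\![L]\!]$. Let $y_0,\dots,y_{e-1}$ be the columns of $Y$. The queries are
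$$y_i,\qquad \Theta_{z\mapsto L-1-z}\,y_i,\qquad \sum_{l\le i}\theta^ly_l,$$
for $i\in[\![e]\!]$ and $\theta\in[\![(K+1)e]\!]$. The first claim is immediate.

For the second, the first two kinds of queries and (U) show that every column is $K$-atomic on $[\![L]\!]$. Let $a_z\in\mathbb R^e$ collect the weights of $z$ in the columns, so that $Y=\sum_z\mu(z)a_z^\top$.

By induction on $i$, the $K$-atomic representation of $\sum_{l\le i}\theta^ly_l$ has weights $\sum_{l\le i}\theta^l(a_z)_l$. The inductive step applies (U) to a representation with at most $2K$ atoms and one with at most $K$. Thus, for each $\theta$, at most $K$ of the numbers $\sum_{l<e}\theta^l(a_z)_l$ are nonzero. By (N), at most $K$ of the vectors $a_z$ are nonzero. ∎

The next lemma nearly squares the range without increasing $K$. Put $g=K^4$.

**Lemma 7.** *There is $G\ge2$, depending only on $K$, with the following property. For every $L\ge1$ there are queries $\pi,\chi_0,\dots,\chi_{G-1}$ on $\mathbb R^{\delta\times\delta}$ such that:*

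1. *Every vector that is 1-atomic on $[\![L^2]\!]$ equals $\pi W$ for some $W$ with all $\chi_eW$ 1-atomic on $[\![gL]\!]$.*
2. *If all $\chi_eW$ are $K$-atomic on $\mathbb N$, then $\pi W$ is $K$-atomic on $[\![L^2]\!]$, and $\pi W=0$ only if $W=0$.*

*Proof.* The binomial theorem gives linear maps $\pi_\theta$ with
$$\pi_\theta\big(\mu(a)\mu(b)^\top\big)=\mu(a+\theta b).$$
Set $\pi=\pi_L$. For the $\chi_e$, take the queries of Lemma 6 with $P=[\![L]\!]$, applied to both $W$ and $W^\top$, together with $\pi_\theta$ for $\theta\in[\![g]\!]$.

For the first claim, write the vector as $\omega\mu(a+Lb)$ with $a,b\in[\![L]\!]$, and take $W=\omega\mu(a)\mu(b)^\top$. Here $a+\theta b<gL$ for all $\theta\in[\![g]\!]$.

For the second, Lemma 6 shows that $W$ and $W^\top$ have atom sets $\Omega_1,\Omega_2\subseteq[\![L]\!]$ of size at most $K$. The columns of $W$ lie in the span of $\mu(\Omega_1)$, and its rows lie in the span of $\mu(\Omega_2)$. Hence
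$$W=\sum_{(a,b)\in\Omega_1\times\Omega_2}\omega_{ab}\,\mu(a)\mu(b)^\top .$$
Two distinct pairs have the same value of $a+\theta b$ for at most one $\theta$. Since $g>\binom{K^2}{2}$, some $\theta\in[\![g]\!]$ separates all pairs. Applying (U) to $\pi_\theta W$ shows that at most $K$ of the $\omega_{ab}$ are nonzero.

Finally, $(a,b)\mapsto a+Lb$ is injective on $[\![L]\!]^2$. Thus $\pi W=\sum\omega_{ab}\mu(a+Lb)$ is $K$-atomic on $[\![L^2]\!]$. By (U), it vanishes only if every $\omega_{ab}$ does. ∎

We now iterate. Let $L_j=g^2\,2^{2^j}$. For $j\ge1$, let $\pi^j,\chi^j_e$ be the maps of Lemma 7 for $L=g\,2^{2^{j-1}}$. This choice gives $L^2=L_j$ and $gL=L_{j-1}$. For $W\in\mathbb R^{L_0}$, put $\pi^0W=\sum_{z\in[\![L_0]\!]}W_z\mu(z)$.

**Definition 5 (Certificate).** A *certificate of height $h$* is a labeling of the complete $G$-ary tree of height $h$. Leaves have height $0$ and labels in $\mathbb R^{L_0}$. Other nodes have labels in $\mathbb R^{\delta\times\delta}$. If a node of height $j$ has label $W$ and its child number $e$ has label $W'$, we require
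$$\pi^{j-1}W'=\chi^j_eW. \tag{1}$$
The *value* of the certificate is $\pi^h$ applied to the root label. Its *width* is the largest number of nonzero entries in a leaf label.

**Lemma 8.** *Every vector that is 1-atomic on $[\![L_h]\!]$ is the value of a certificate of height $h$ and width at most $1$. A certificate of height $h$ and width at most $K$ has a value that is $K$-atomic on $[\![L_h]\!]$. If that value is zero, all its labels are zero.*

*Proof.* For $h=0$, use the definition of $\pi^0$ and (U). The first two claims then follow by induction from the two parts of Lemma 7. If the value is zero, Lemma 7 makes the root label zero. By (1), every child subtree has value zero, and induction applies again. ∎

### D. Lower Bound

A certificate of height $h$ has doubly exponential range but exponentially many nodes. We will traverse it while storing only one root-to-leaf path. This requires a clock, which we afterwards remove using certificates of height $O(\log h)$.

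A *periodic recurrence* has a period $T\ge2$, a partition of $[\![T]\!]$ into arithmetic progressions $P_1=\{0\},P_2,\dots,P_Q$, and subspaces $R_1,\dots,R_Q$. Its runs satisfy $(v_{t-1},v_t)\in R_i$ whenever $t\bmod T\in P_i$. Lists, size, width and type are as in Definition 4.

**Lemma 9.** *For fixed $K$ and every $h\ge1$, there is a periodic recurrence of type $(K,2^{2^h})$ with size $O(h)$, period $T=G^h$ and $Q=O(h)$.*

*Proof.* Number the leaves from left to right. The vector $v_t=(W_t^0,\dots,W_t^h)$ holds the labels on the path to leaf $t\bmod T$. There is one list, whose blocks are the single coordinates of $W^0$.

The nonzero phases are partitioned into the progressions
$$P_{j,e}=\{G^{j-1}(e+Gz):z\in[\![G^{h-j}]\!]\},\qquad 1\le j\le h,\quad1\le e<G.$$
At a phase in $P_{j,e}$, the path moves to child $e$ of its node at height $j$ and then descends through children numbered $0$. Accordingly we require
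$$W_t^i=W_{t-1}^i\ \ (i\ge j),\qquad \pi^{j-1}W_t^{j-1}=\chi_e^jW_t^j,\qquad \pi^{i-1}W_t^{i-1}=\chi_0^iW_t^i\ \ (1\le i<j).$$
At phase $0$, we require $\pi^{i-1}W_t^{i-1}=\chi_0^iW_t^i$ for $1\le i\le h$, and
$$\pi^hW_t^h-\Theta\,\pi^hW_{t-1}^h\in\mathbb R\,\mu(L_h-1),\qquad \Theta=\Theta_{z\mapsto z-1}.$$
Each instance of (1) is imposed when its edge is first visited. Runs consisting of whole periods therefore correspond exactly to sequences of certificates whose values satisfy
$$y_q-\Theta y_{q-1}\in\mathbb R\,\mu(L_h-1),\qquad y_{-1}=0. \tag{2}$$

By Lemma 8, the values $y_q=\mu(L_h-1-q)$ for $q\in[\![L_h]\!]$ give a run of width at most $1$. It has $v_0\ne0$ and length $TL_h\ge2^{2^h}$.

In an infinite run of width at most $K$, each $y_q$ is $K$-atomic on $[\![L_h]\!]$. Suppose $z$ is an atom of $y_q$. Since $z-1\ne L_h-1$, equation (2) and (U) show that $z-1$ is an atom of $y_{q+1}$. Repeating this produces the atom $-1$, which is impossible. Thus all values are zero, and the run is zero by Lemma 8. ∎

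**Lemma 10.** *For fixed $K$, a periodic recurrence of type $(K,\ell)$ yields an ordinary recurrence of type $(K,\ell)$ whose size is polynomial in the original size, $Q$ and $\log T$.*

*Proof.* *Construction.* Let the periodic recurrence be on $\mathbb R^M$. Put $h'=\lceil\log_2\log_2T\rceil$. Then $L_{h'}\ge T$, and a certificate of height $h'$ has $O((\log T)^{\log_2G})$ nodes.

For each $i$, the new vector contains a matrix $Y^i=[\bar X^i\ \ X^i]\in\mathbb R^{\delta\times2M}$. It also contains an entire certificate of height $h'$ for each query that Lemma 6 assigns to $Y^i$ and $P_i$. We impose the following linear conditions:

- Every row of $Y^i_t$ lies in $R_i$.
- Every certificate satisfies (1), and its value equals the corresponding query.
- Consecutive vectors satisfy
$$\sum_i\Theta_i\bar X_t^i=\sum_iX_{t-1}^i, \tag{3}$$
where $\Theta_1=\Theta_{z\mapsto z+T-1}$ and $\Theta_i=\Theta_{z\mapsto z-1}$ for $i>1$.

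Thus $\Theta_i\mu(\phi)=\mu((\phi-1)\bmod T)$ for $\phi\in P_i$. There are three kinds of lists:

- For each certificate leaf, its single coordinates form a list.
- The blocks $Y^1,\dots,Y^Q$ form a list.
- For each $i$ and each original list, the corresponding sets of columns of $X^i$ form a list.

The size is polynomial as claimed.

*A long run.* Take a periodic run $v$ of length $\ell$ and width at most $1$, with $v_0\neq0$. At time $t$, with $\phi=t\bmod T\in P_i$, set
$$Y_t^i=\mu(\phi)\,[v_{t-1}^\top\ \ v_t^\top],$$
and set the other matrices to zero. Lemmas 6 and 8 supply certificates of width at most $1$. This is a run of the new recurrence with length $\ell$, width at most $1$ and nonzero first term.

*No nonzero infinite run.* Take an infinite run of width at most $K$. By Lemmas 8 and 6, each $Y_t^i$ is $K$-atomic on $P_i$, say
$$Y_t^i=\sum_{\phi\in P_i}\mu(\phi)\,[a_{t,\phi}^\top\ \ b_{t,\phi}^\top].$$
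The weights are linear combinations of the rows. Hence $(a_{t,\phi},b_{t,\phi})\in R_i$, and the third kind of list forces $b_{t,\phi}$ to have width at most $K$.

At most $K$ matrices are nonzero at each time, so each side of (3) has at most $K^2$ atoms. By (U),
$$a_{t,\phi}=b_{t-1,(\phi-1)\bmod T},\qquad b_{-1,\phi}=0.$$
For each $\phi_0\in[\![T]\!]$, set $v_t=0$ for $t<\phi_0$ and $v_t=b_{t-\phi_0,\,t\bmod T}$ otherwise. This is an infinite periodic run of width at most $K$, so it is zero.

Every $b_{t,\phi}$ occurs in one of these runs. Therefore all weights vanish, and so does every $Y_t^i$. All certificates then have value zero, and they vanish by Lemma 8. ∎

**Proposition 2.** *For each $\bar s\ge1$ there is $\gamma$ such that, for every $h\ge2$, some left $\bar s$-sparse invertible system of size at most $h^\gamma$ has $d_1\ge2^{2^h}$.*

*Proof.* Take $K=2\bar s$ and apply Lemmas 9, 10 and 5 in turn. Since $\log T=O(h)$, the resulting size is polynomial in $h$. Lemma 1 gives invertibility and $d_1=\lambda_2\ge\lambda_1\ge2^{2^h}$. ∎

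Since $d_s\ge d_1$, taking $h=\lfloor N^{1/\gamma}\rfloor$ completes the first part of Theorem 1.

## IV. Example: Nested Counters below the Threshold

Lemma 3 limits the number of independent choices along a silent trajectory. Its proof needs enough sparsity to superpose two alternatives. The following example shows what happens when that superposition is just out of reach.

### A. The Counters

Consider registers $a_0,\dots,a_{h+1}$ and $z_0,\dots,z_h$, initially zero. For $0\le j\le h$ and $\eta\in\{0,1\}$, the instruction $(j,\eta)$ has *level* $j$. It may be executed when $a_j=z_j$, and it performs
$$z_j\leftarrow z_j+1,\qquad a_{j+1}\leftarrow2a_{j+1}+\eta,\qquad a_i\leftarrow0\ \ (i\le j),\qquad z_i\leftarrow0\ \ (i<j).$$

**Lemma 11.** *Every execution is finite, and some execution has at least $\mathrm{tow}(h)$ steps.*

*Proof.* We prove two claims by induction on $j$. First, $a_j<\mathrm{tow}(j)$ at all times. Second, a stretch with no instruction above level $j$ contains at most $\mathrm{tow}(j)$ instructions of level $j$.

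The first claim implies the second. In such a stretch, each level-$j$ instruction requires $z_j=a_j$ and increments the nonnegative integer $z_j$, which is not reset. The first claim holds for $j=0$ because $a_0=0$. For $j\ge1$, the second claim at level $j-1$ shows that $a_j$ has received at most $\mathrm{tow}(j-1)$ binary digits since its last reset or the start. This completes the induction. Applying the second claim at levels $h,h-1,\dots,0$ shows that executions are finite.

For a long execution, suppose $a_i=z_i=0$ for all $i\le j$. We claim that instructions of level at most $j$ can append any prescribed $\mathrm{tow}(j)$ bits to $a_{j+1}$. For $j=0$, one instruction suffices. For $j\ge1$, go through $q=0,\dots,\mathrm{tow}(j)-1$. Use the inductive hypothesis to write $q$ into $a_j$, and then execute a level-$j$ instruction with the next prescribed bit. That instruction restores the conditions needed for the next $q$. The case $j=h$ proves the lemma. ∎

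### B. Realization as a Linear System

**Proposition 3.** *For each $k\ge1$ there is $\gamma$ such that, for every $h\ge2$, some left $k$-sparse invertible system of size at most $h^\gamma$ satisfies*
$$\nu_{k+1}\ge\lambda_{k+1}\ge\mathrm{tow}(h).$$

*Proof.* Add a register $\tau$ that never changes, and replace the constants $1$ and $\eta$ in the updates by $\tau$ and $\eta\tau$. Each instruction $\iota$ now acts by a linear map $f_\iota$. Let $\xi_*$ have $\tau=1$ and all other registers zero.

Form a recurrence with a single list. Its blocks are a scalar $\alpha$ and one register vector $\xi^\iota$ for each instruction. Require each $\xi_t^\iota$ to satisfy the equality that enables $\iota$, and require
$$\sum_\iota\xi_t^\iota=\alpha_{t-1}\xi_*+\sum_\iota f_\iota(\xi_{t-1}^\iota).$$
In a run of width at most $1$, the first nonzero term must have $\alpha\ne0$ as its only nonzero block. Scale it to $\alpha=1$. At every later time, $\sum_\iota\xi^\iota$ has $\tau=1$, so exactly one $\xi^\iota$ is nonzero and $\alpha=0$. The rest of the run is therefore an execution. Conversely, every execution gives such a run. By Lemma 11, this recurrence has type $(1,\mathrm{tow}(h))$, and its size is $O(h^2)$.

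Apply Lemma 5. Then replace each input channel by $k+1$ copies, drive the system with the first copy, and add outputs equal to the differences between the first copy and the others. Silent trajectories are unchanged except that the number of nonzero entries in each input is multiplied by $k+1$.

The new system has $\lambda_{k+1}\ge\mathrm{tow}(h)$ and no infinite $(2k+1)$-sparse hidden trajectory. Lemma 1 gives left $k$-sparse invertibility and $\nu_{k+1}\ge\lambda_{k+1}$. ∎

For $k=2s-1$, these systems are left $\bar s$-sparse invertible for every $\bar s<2s$, and $d_s=\lambda_{2s}\ge\mathrm{tow}(h)$. This completes the proof of Theorem 1. Propositions 1 and 3 also locate the threshold for the index: left $k$-sparse invertibility gives an elementary bound on $\nu_k$, but none on $\nu_{k+1}$.

## V. Discussion

### A. Truncating the Rank Test

Let $s^*$ be the largest $s\le m$ for which $\Sigma$ is left $s$-sparse invertible. By Corollary 1, the rank test of [4] at delay $2^{(m+1)(2n+2)^n}$ certifies every level up to $\lfloor s^*/2\rfloor$, with no further assumption on the system.

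No elementary horizon guarantees more. For each $k\ge1$ and each elementary function of the size, Proposition 3 gives a system with $s^*\ge k$ on which the test at that horizon fails at every level above $\lfloor k/2\rfloor$.

### B. Periodic Supports

The contradiction in Lemma 3 comes from a finite trajectory that returns to the zero state. Its input is the difference of two finitely supported $k$-sparse inputs, each of which fits a periodic support pattern. Proposition 1 therefore also holds if $\Sigma$ is only assumed invertible on $k$-sparse inputs with $\tau$-periodic supports for every $\tau$. These are the input classes characterized in [4] by generalized Rosenbrock matrices.

### C. Growing Margins

If $\bar s\ge(n+1)s$, the classical bound $d_s\le n$ returns. Suppose a $2s$-sparse hidden trajectory had length $n+1$. Delay it by $0,\dots,n$ steps and truncate each copy at time $n+1$. These copies have independent inputs, their combinations are $2s(n+1)$-sparse, and some nontrivial combination ends at $0$. This contradicts invertibility.

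Theorem 1 concerns fixed $s$ and $\bar s$, and it does not determine how fast the margin must grow to ensure polynomial delay. It also leaves a gap between $N^\varepsilon$ and $N\log N$ in the top exponent.

### D. Approximate Recovery

The lower bounds concern exact recovery in the worst case, and the constructions rely on exact cancellations. They do not address generic systems or recovery to a prescribed accuracy.

## VI. Conclusions

For fixed sparsity levels, invertibility at level $\bar s$ gives an elementary bound on the $s$-sparse delay exactly when $\bar s\ge2s$. In that range, the worst-case delay is doubly exponential in a power of the system size. Invertibility at a constant multiple of the input sparsity therefore cannot by itself yield a polynomial, or even singly exponential, delay bound.
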